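\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alg}[theorem]{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\reg}{reg}

\begin{document}

\title[An output-sensitive bound for polynomial games]{An Output-Sensitive Loop Bound for Nash Equilibrium Problems of Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Moment-SOS method of Nie and Tang computes the Nash equilibria of a nonconvex polynomial game by cutting off KKT points. Its known termination bound is the number of KKT points that are not equilibria, which can be exponential in the number $N$ of players. We replace this by a bound in terms of the number of equilibria. Take any normalized game whose individual problems have fixed size and compact strategy sets of dimension at most $k$, and perturb the objectives by Gaussian noise of size $\sigma$. Let $\mu$ be the expected number of equilibria. When the method lists all exact equilibria, or certifies that none exists, the expected number of loops that produce no equilibrium is at most $(N/\sigma)^{O(1)}(1+\mu)^{k/(k+1)}$. The last exponent cannot be lowered below $k/(k+2)$, and exponentially many loops are needed on an open set of games without equilibria.
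\end{abstract}

\maketitle

\section{Introduction}

Consider a game with $N\ge2$ players, in which player $i$ selects a vector $x_i\in\R^{n_i}$. Write $x=(x_1,\ldots,x_N)=(x_i,x_{-i})$ and $n=n_1+\cdots+n_N$. Facing $x_{-i}$, player $i$ minimizes a polynomial $f_i(\cdot,x_{-i})$ over the set
\[
X_i=\{v\in\R^{n_i}:\ g_{i,j}(v)=0\ (j\in\mathcal E_i),\ g_{i,j}(v)\ge0\ (j\in\mathcal I_i)\},
\]
where $g_i=(g_{i,j})_j$ is a tuple of polynomials. The minimizers are the player's \emph{best responses}. A point of $X=X_1\times\cdots\times X_N$ is a \emph{Nash equilibrium} (NE) if each of its blocks is a best response to the others. No convexity is assumed. Let $\G$ be the set of KKT points of the game and $\G^*$ the set of NEs.

Nie and Tang \cite{NT} gave a method that finds one NE, lists all NEs, or certifies that there is none. Each loop computes a KKT point by Moment-SOS relaxations and tests whether it is an NE. If it is not, we say that the loop \emph{fails}. Best responses $v$ of the dissatisfied players then give the cuts
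\begin{equation}\label{eq:cut}
f_i(v,x_{-i})\ge f_i(x),
\end{equation}
which are imposed in later loops. The main results \cite[Theorems 3.2 and 3.3]{NT} state that at most $|\G\setminus\G^*|$ loops fail, and that this number is finite for generic objectives and constraints. The bound can be very large for simple games.

\begin{example}\label{ex:intro}
Let $X_i=[-1,1]$ and
\[
f_i(x)=-\frac{x_i^2}{2}+\frac{x_i}{2N}\Big(\sum_{j>i}x_j-\sum_{j<i}x_j\Big).
\]
All $2^N$ vertices of $X$ are KKT points, and they remain so after a small perturbation. Under the perturbation of Corollary~\ref{cor:zero} with $\sigma=N^{-2}$, the expected value of $|\G\setminus\G^*|$ is exponential in $N$. We will see that the expected number of loops is polynomial in $N$.
\end{example}

We recall the related work. Nie, Tang and Zhong \cite{NTZ} extended the method to rational generalized games, with the same bound, and proved asymptotic convergence under continuity assumptions. Nie, Ranestad and Tang \cite{NRT} made the bound explicit by computing the number of complex Fritz John points. The homotopy method of Lee and Tang \cite{LT} first computes all KKT points. Second-order conditions are used in \cite{JTZZ} to compute local equilibria.

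The cuts \eqref{eq:cut} belong to the exchange method of Blankenship and Falk \cite{BF}. Harwood et al.\ \cite{HTPF} use that method to approximate equilibria. For a prescribed positive tolerance, its number of iterations can be bounded by packing numbers; see, e.g., \cite{SSB}. Such bounds diverge as the tolerance tends to zero. Exponential lower bounds for related methods are given in \cite{TJK,ZS}. For exact equilibria, the general bounds known to us all count KKT points.

We work in the smoothed model of Spielman and Teng \cite{ST}. Beier and V\"ocking \cite{BV} showed that near ties are rare in perturbed discrete optimization, and our argument follows this idea. Their set of candidates is fixed in advance. In a game, the KKT points move, appear and disappear with the perturbation, so we count them by a formula of Kac--Rice type \cite{AW}.

\subsection*{Contributions}

We fix the degree and the possible strategy sets, which are compact and of dimension at most $k$. The number of players is arbitrary. The objectives are arbitrary normalized polynomials plus Gaussian noise of size $\sigma$. The constraints are not perturbed and need not be generic. Let $\mu=\Ex|\G^*|$.

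\begin{itemize}
\item For the unchanged method of \cite{NT}, the expected number of failed loops is at most
\[
(N/\sigma)^{c}\,(1+\mu)^{k/(k+1)},
\]
where $c$ is independent of $N$, $\sigma$ and the objectives (Theorem~\ref{thm:main}). The number of KKT points does not appear. For each fixed $\eta>0$, listing all NEs takes at most $(1+\eta)\mu+(N/\sigma)^{O(1)}$ loops on average.

\item The main step is a counting theorem. Up to an additive term $2N$, the expected number of KKT points with polynomially small positive regret is a small fraction of $\mu$ (Theorem~\ref{thm:count}).

\item For nonconvex zero-sum network games, with smaller noise on the interaction terms, the expected number of loops is polynomial (Corollary~\ref{cor:zero}).

\item Genericity alone gives no such bound: there is an open set of games without NEs that need $2^{N/2-1}$ loops. Moreover, $c\ge k/2$, and the exponent of $\mu$ must be at least $k/(k+2)$ (Propositions~\ref{prop:worst} and~\ref{prop:lower}).
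\end{itemize}

As in \cite{NT}, we count loops and not the cost of the polynomial optimization within a loop.

Section~\ref{sc:pre} fixes the setting. The loop bounds are in Section~\ref{sc:loops}, and the counting theorem is proved in Section~\ref{sc:count}. Section~\ref{sc:ex} treats network games and lower bounds, and Section~\ref{sc:conc} lists open questions. A lemma on determinants is proved in the Appendix.

\section{Preliminaries}\label{sc:pre}

\subsection*{Notation}
We write $[m]=\{1,\ldots,m\}$. Let $V_i$ be the space of polynomials of degree at most $d$ on $\R^{n_i}$, modulo constants. It carries the Euclidean norm and the Lebesgue measure of the nonconstant coefficients. An empty matrix has determinant one, and volume in dimension zero is counting measure. We write $\Ex[Y;\mathcal O]$ for the expectation of $Y$ times the indicator of an event $\mathcal O$.

\begin{assumption}\label{as}
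An integer $d\ge2$ and a finite family $\mathcal F$ of constraint tuples are fixed.
\begin{itemize}
\item[(i)] Each $g_i$ belongs to $\mathcal F$. The set $X_i$ is a nonempty subset of $[-1,1]^{n_i}$, and at each of its points the gradients of the active constraints are linearly independent.
\item[(ii)] Each $f_i$ has degree at most $d$ in each block $x_j$, and $|f_i|\le1$ on $[-1,1]^n$.
\end{itemize}
\end{assumption}

The independence in (i) follows from the nonsingularity of $g_i$, which is assumed throughout \cite{NT}. Boxes, simplices, balls and spheres are allowed. The bound in (ii) is a normalization. Put
\[
k=\max\{1,\ n_1-|\mathcal E_1|,\ \ldots,\ n_N-|\mathcal E_N|\}.
\]
The letters $C,c$ denote positive constants that depend only on $\mathcal F$ and $d$. They may change from line to line unless they have a subscript. For instance, $n\le CN$. By Markov's inequality in one variable, every partial derivative of $f_i$ of order $s$ is bounded by $d^{2s}$ on $[-1,1]^n$.

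\subsection{Optimality conditions and regrets}
A \emph{face} of $X_i$ is the set of its points with a given set of active constraints. Each face is a smooth manifold of dimension at most $k$. For $u\in X_i$, let the columns of $U(u)$ be an orthonormal basis of the tangent space of the face at $u$, chosen measurably in $u$.

Let $\Xi_i$ be the set of pairs $(u,p)\in X_i\times V_i$ such that $u$ is a KKT point of $p$, that is,
\[
\nabla p(u)=\sum_{j\text{ active}}\lambda_j\nabla g_{i,j}(u),\qquad \lambda_j\ge0\quad(j\in\mathcal I_i\text{ active}).
\]
Every minimizer of $p$ on $X_i$ is a KKT point. The multipliers are unique, and by compactness they are bounded by $C\|p\|$. Hence the symmetric matrix
\[
H(u,p)=U(u)^T\Big(\nabla^2p(u)-\sum_j\lambda_j\nabla^2g_{i,j}(u)\Big)U(u)
\]
has norm at most $C\|p\|$. Define
\[
\reg(u,p)=p(u)-\min_{X_i}p,\qquad b_u(v)=\|v-u\|^2 .
\]
Adding to $p$ a positive semidefinite quadratic form in $v-u$, such as $b_u$, preserves $\nabla p(u)$ and does not increase $\reg(u,p)$.

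For a game, $\G$ consists of those $x$ with $(x_i,f_i(\cdot,x_{-i}))\in\Xi_i$ for all $i$. The \emph{regrets} are $r_i(x)=\reg(x_i,f_i(\cdot,x_{-i}))$ and $r(x)=\max_ir_i(x)$. Thus $\G^*=\{x\in\G:r(x)=0\}$. We put
\[
\G_\eps=\{x\in\G:\ 0<r(x)\le\eps\}.
\]

\subsection{Local coordinates}\label{ssc:chart}
Let $k_i=n_i-|\mathcal E_i|$. Near a point of $X_i$, the active constraints can be completed to a smooth coordinate system. By compactness, we obtain finitely many \emph{charts}
\[
\psi:\ Q=[0,2]^m\times[-2,2]^{k_i-m}\longrightarrow X_i,
\]
where $m$ depends on the chart, with the following properties. Here $Q'=Q\cap[-1,1]^{k_i}$.
\begin{itemize}
\item The map $\psi$ is bi-Lipschitz and extends smoothly to a neighborhood of $Q$.
\item After composition with $\psi$, exactly $m$ inequality constraints are positive multiples of the coordinates $w_1,\ldots,w_m$. The others are positive on $Q$.
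\item The sets $\psi(Q')$ cover $X_i$, and $\psi(Q')$ has distance at least $1/C$ from $X_i\setminus\psi(Q)$.
\end{itemize}
The \emph{pattern} of $w\in Q'$ is $I=\{a\in[m]:w_a=0\}$. If $(\psi(w),p)\in\Xi_i$, then
\begin{equation}\label{eq:kkt}
\partial_a(p\circ\psi)(w)\ge0\quad(a\in I),\qquad \partial_a(p\circ\psi)(w)=0\quad(a\notin I).
\end{equation}
The derivatives with $a\in I$ are fixed positive multiples of the multipliers of the active inequalities.

\subsection{Random perturbations}
For $\pi_i\in V_i$ and $B_{ij}\in\R^{n_i\times n_j}$, put
\begin{equation}\label{eq:pert}
f_i^z(x)=f_i(x)+\pi_i(x_i)+\sum_{j\ne i}x_i^TB_{ij}x_j,\qquad z=(\pi,B).
\end{equation}
The vector $z$ has at most $CN^2$ entries. In the \emph{$\sigma$-perturbed game}, where $0<\sigma\le1$, they are independent centered Gaussian variables of variance $\sigma^2$. The symbols $\G,\G^*,\G_\eps$ then refer to the objectives $f_i^z$, and
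\[
\mu=\Ex|\G^*|,\qquad \Lambda=N/\sigma\ge2 .
\]

\section{Bounds for the number of loops}\label{sc:loops}

\subsection{The algorithm}
We state the method of \cite{NT} with the choice of the candidate left open.

\begin{alg}\label{alg}
Do the following.
\begin{itemize}
\item[Step 0] Let the list $\mathcal L$ and the sets $\K_1,\ldots,\K_N$ be empty.
\item[Step 1] Choose $x\in\G\setminus\mathcal L$ satisfying \eqref{eq:cut} for all $i$ and all $v\in\K_i$. If there is none, output $\mathcal L$ and stop.
\item[Step 2] If $r(x)=0$, add $x$ to $\mathcal L$ and return to Step 1.
\item[Step 3] Otherwise the loop fails. For each $i$ with $r_i(x)>0$, add to $\K_i$ a nonempty finite set of best responses to $x_{-i}$. Return to Step 1.
\end{itemize}
\end{alg}

A run is \emph{complete} if it stops in Step 1. Then $\mathcal L=\G^*$, because NEs satisfy every cut. Algorithm 3.1 of \cite{NT} selects $x$ by minimizing a generic positive definite quadratic function, and halts at the first NE. The procedure of \cite[Section 3.4]{NT} continues the run. It excludes the NEs already found by a threshold on that function. We do not count the auxiliary problems that determine this threshold.

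Let $W$ be the supremum, over all runs, of the number of failed loops. Upper bounds for $W$ thus hold for every selection rule. The condition $W\ge\ell$ is semialgebraic in the coefficients, so $W$ is measurable. A failed candidate violates the cuts it generates. This gives the bound $W\le|\G\setminus\G^*|$ of \cite{NT}.

\subsection{Loops with large regret}
The following is a packing argument of the usual kind. The quadratic estimate along faces is familiar from discretization in semi-infinite programming \cite{Still}.

\begin{prop}\label{prop:pack}
Suppose Assumption~\ref{as}(i) holds, and each $f_i(\cdot,x_{-i})$ with $x\in X$ is an element of $V_i$ of norm at most $M$. Then, for every $\eps>0$,
\[
W\le CN(1+M/\eps)^{k/2}+|\G_\eps| .
\]
\end{prop}

\begin{proof}
No failed candidate is repeated. So it suffices to count, for a fixed $i$, the candidates $x^1,x^2,\ldots$ of a run with $r_i(x^l)>\eps$. Let $p_l=f_i(\cdot,x^l_{-i})$, and let $v_l$ be a best response added in the loop of $x^l$. For $h<l$, the cut given by $v_h$ yields
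\[
p_l(v_h)\ge p_l(x^l_i)>p_l(v_l)+\eps .
\]
Write $v_l=\psi(w^l)$ with $w^l\in Q'$, and group the indices by chart and pattern. If $h<l$ are in one group, then $\nabla(p_l\circ\psi)(w^l)$ is orthogonal to $w^h-w^l$, by \eqref{eq:kkt}. Taylor's formula gives $\eps<CM\|w^h-w^l\|^2$. Hence each of the at most $C$ groups has at most $C(1+M/\eps)^{k/2}$ members.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as}, there is a constant $c=c(\mathcal F,d)$ such that the $\sigma$-perturbed game satisfies
\begin{equation}\label{eq:main1}
\Ex W\le (N/\sigma)^c\,\eta^{-k}+\eta\mu\qquad\text{for all }0<\eta\le1,
\end{equation}
and
\begin{equation}\label{eq:main2}
\Ex W\le (N/\sigma)^c\,(1+\mu)^{k/(k+1)} .
\end{equation}
\end{theorem}

\begin{proof}
We use Theorem~\ref{thm:count} below, with its $R=C_0N$ and $\eps=\eta^2\Lambda^{-c_0}$. Since $W\le|\G|$, the event $\|z\|>R\sigma$ contributes at most $1$ to $\Ex W$. Outside this event, Proposition~\ref{prop:pack} applies to $f^z$ with $M=CN^2$. Therefore
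\[
\Ex W\le 1+CN(1+CN^2/\eps)^{k/2}+\eta\mu+2N,
\]
which gives \eqref{eq:main1}. For \eqref{eq:main2}, take $\eta=(1+\mu)^{-1/(k+1)}$ and increase $c$.
\end{proof}

One may also perturb every coefficient of the objectives.

\begin{corollary}\label{cor:all}
Suppose in addition that each $f_i$ has total degree at most $d$. If independent centered Gaussian noise of variance $\sigma^2$ is added to the coefficients of all monomials of degree at most $d$, then \eqref{eq:main1} and \eqref{eq:main2} still hold, with a larger $c$.
\end{corollary}

\begin{proof}
Condition on the noise variables that do not occur in \eqref{eq:pert}, and let $L$ be one plus the sum of their absolute values. Dividing the objectives by $L$ changes neither the runs nor the NEs, and gives a $(\sigma/L)$-perturbed game. So \eqref{eq:main1} holds conditionally, with $(NL/\sigma)^c$ in place of $(N/\sigma)^c$. The number of variables is polynomial in $N$, hence so is $\Ex L^c$. Taking expectations gives \eqref{eq:main1}, and \eqref{eq:main2} follows as before.
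\end{proof}

\section{Counting KKT points of small regret}\label{sc:count}

In this section, we prove the following result.

\begin{theorem}\label{thm:count}
Under Assumption~\ref{as}, there are constants $C_0,c_0$ such that the $\sigma$-perturbed game has the following properties, where $R=C_0N$.
\begin{itemize}
\item[(i)] For almost every $z$, we have $|\G|\le e^{CN^2}$. Moreover,
\[
\mathbb P(\|z\|>R\sigma)\le2^{-N},\qquad \Ex\big[\,|\G|\,;\,\|z\|>R\sigma\big]\le1 .
\]
\item[(ii)] If $0<\eta\le1$ and $\eps=\eta^2\Lambda^{-c_0}$, then $\Ex|\G_\eps|\le\eta\mu+2N$.
\end{itemize}
\end{theorem}

We first choose coordinates in which the players' regret conditions separate. We then compare small regret with zero regret for a single player. Finally, we apply this comparison to the players one after another.

\subsection{A counting formula}
For fixed $u\in X_i$, a polynomial $p\in V_i$ is determined by $\nu=\nabla p(u)$ and the vector $q$ of its coefficients of degree at least two. If $(u,p)\in\Xi_i$, then $\nu$ is normal to the face of $u$. We give $\Xi_i$ the measure
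\[
d\mm=du\,d\nu\,dq,
\]
summed over the faces. Here $du$ is the volume on the face, $d\nu$ is Lebesgue measure on its normal space, and $dq$ is Lebesgue measure. Let
\[
\Omega=\Xi_1\times\cdots\times\Xi_N\times\prod_{i\ne j}\R^{n_i\times n_j},
\]
with the product measure $d\omega$. A pair $(z,x)$, where $x$ is a KKT point of $f^z$, determines the point $\omega(z,x)=((x_i,p_i)_i,(A_{ij})_{i\ne j})$ of $\Omega$ by
\[
p_i=f_i^z(\cdot,x_{-i}),\qquad A_{ij}=\nabla^2_{x_ix_j}f^z_i(x).
\]
This is a bijection onto $\Omega$. Indeed, $z=z(\omega)$ is recovered from
\begin{equation}\label{eq:z}
B_{ij}=A_{ij}-\nabla^2_{x_ix_j}f_i(x),\qquad
\pi_i(v)=p_i(v)-f_i(v,x_{-i})-v^T\sum_{j\ne i}B_{ij}x_j .
\end{equation}
In these coordinates, the regret $r_i=\reg(x_i,p_i)$ depends only on the $i$th factor of $\Omega$. Let $J=J(\omega)$ be the block matrix with
\[
J_{ii}=H(x_i,p_i),\qquad J_{ij}=U(x_i)^TA_{ij}U(x_j)\quad(i\ne j).
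\]

\begin{lemma}\label{lem:KR}
For every Borel function $h\ge0$ on $\Omega$,
\begin{equation}\label{eq:KR}
\int\sum_{x\in\G}h(\omega(z,x))\,dz=\int_\Omega h\,|\det J|\,d\omega .
\end{equation}
For every Borel set $\mathcal S\subseteq\Xi_i$,
\begin{equation}\label{eq:KR1}
\int_{V_i}|\{u:(u,p)\in\mathcal S\}|\,dp=\int_{\mathcal S}|\det H|\,d\mm .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat the points $x$ of one product $S$ of faces. Write $z=(a,z')$, where $a\in\R^n$ lists the linear coefficients of the $\pi_i$. Fix $z'$, and let $F(x)=(\nabla_{x_i}f_i^{(0,z')}(x))_i$. Let $G(x)$ be the matrix whose columns are the gradients in $\R^n$ of all active constraints. Then $x\in S$ is a KKT point exactly when
\[
a=\Phi(x,\lambda):=G(x)\lambda-F(x)
\]
for a vector $\lambda$ with the required signs. This $\lambda$ is unique.

Split $\R^n$ into the tangent and normal spaces of $S$ at $x$. The differential of $\Phi$ is then block triangular, with diagonal blocks $-J$ and $G$. So its Jacobian is $|\det J|\det(G^TG)^{1/2}$. For $\nu=G\lambda$, we have $d\nu=\det(G^TG)^{1/2}d\lambda$. The area formula \cite[\S3.2]{Fed} therefore turns the integral over $a$ on the left of \eqref{eq:KR} into $\int h|\det J|\,dx\,d\nu$. Now integrate over $z'$. For fixed $x$, the map $z'\mapsto(q_1,\ldots,q_N,A)$ is a translation, and \eqref{eq:KR} follows. The same proof with one player and $f_1=0$ gives \eqref{eq:KR1}.
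\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:count}(i)]
Apply \eqref{eq:KR} to the indicator of $\det J=0$. It shows that, for almost every $z$, all KKT points have $\det J\ne0$. Each of them then gives a nonsingular solution $(x,\lambda)$ of the square system formed by $\Phi(x,\lambda)=a$ and the active constraints. This system has at most $2n$ equations of degree at most $CN$. There are at most $C^N$ products of faces, so B\'ezout's theorem gives $|\G|\le C^N(CN)^{2n}\le e^{CN^2}$.

Since $\Ex\exp(\|z\|^2/(4\sigma^2))=2^{\dim z/2}$, we have
\[
\mathbb P(\|z\|>C_0N\sigma)\le \exp(CN^2-C_0^2N^2/4).
\]
A sufficiently large $C_0$ gives both remaining claims.
\end{proof}

\subsection{Estimates for one player}
Fix $i$ and let $D=\dim V_i$.

\begin{lemma}\label{lem:thin}
For $0<\eps\le1\le M$,
\[
\mm\{(u,p)\in\Xi_i:\ \|p\|\le M,\ 0<\reg(u,p)\le\eps\}\le CM^D\sqrt\eps .
\]
\end{lemma}

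\begin{proof}
The regret is positively homogeneous in $p$, so by scaling we may assume $M=1$. We may also fix a chart $\psi$ and a pattern $I$, and consider only points $u=\psi(w)$ with $w\in Q'$ of pattern $I$. Put $h(y)=p(\psi(w+y))-p(u)$. Its derivatives of order at most four are bounded by $C$. Let $\tau$ be the smallest of the numbers
\[
1,\qquad w_a\quad(a\in[m]\setminus I),\qquad \partial_ah(0)\quad(a\in I).
\]
It depends only on $(u,\nu)$. The $w_a$ with $a\notin I$, together with the multipliers, are bounded coordinates for $(u,\nu)$. In these coordinates $du\,d\nu$ has bounded density. Hence, among the pairs $(u,\nu)$ under consideration,
\begin{equation}\label{eq:tau}
\text{the set }\{\tau\le t\}\text{ has measure at most }Ct\qquad(t>0).
\end{equation}

Suppose $\tau>0$ and $\reg(u,p)\le\eps$. Let $\rho=\min\{c_1\tau,\eps^{1/4}\}$, where $c_1\le1$ is a small constant. We claim that
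\begin{equation}\label{eq:claim}
p(v)-p(u)\ge-C\eps\rho^{-2}\|v-u\|^2\qquad(v\in X_i).
\end{equation}
If $v\notin\psi(Q)$, or if $v=\psi(w+y)$ with $\|y\|\ge\rho$, then $\|v-u\|\ge\rho/C$. In these cases \eqref{eq:claim} follows from $p(v)-p(u)\ge-\eps$.

Now let $v=\psi(w+y)$ with $\|y\|<\rho$. Obtain $y'$ from $y$ by setting the coordinates in $I$ to zero. For $a\in I$ we have $y_a\ge0$, and $\partial_ah\ge\tau-C\rho\ge0$ on the segment from $y'$ to $y$, if $c_1$ is small. So $h(y)\ge h(y')$, and we may assume $y'\ne0$. Write $y'=t\zeta$ with $\|\zeta\|=1$ and $0<t<\rho$. Since $\rho\le\tau$, the point $w+s\zeta$ lies in $Q$ for all $|s|\le\rho$. By \eqref{eq:kkt} and Taylor's formula, there is an affine function $\ell$ with
\[
|h(s\zeta)-s^2\ell(s)|\le C\rho^2s^2\le C\eps\rho^{-2}s^2\qquad(|s|\le\rho).
\]
From $h(\pm\rho\zeta)\ge-\eps$ we get $\ell(\pm\rho)\ge-C\eps\rho^{-2}$. As $\ell$ is affine, the same bound holds at $t$. Thus $h(y')\ge-C\eps\rho^{-2}t^2$. Since $t\le C\|v-u\|$, this proves \eqref{eq:claim}.

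By \eqref{eq:claim}, $\reg(u,p+sb_u)=0$ for all $s\ge C\eps\rho^{-2}$. Adding $sb_u$ fixes $(u,\nu)$ and moves $q$ in a fixed direction. On each line in this direction, the set in the lemma therefore has diameter at most
\[
C\min\{1,\eps\rho^{-2}\}\le C\sqrt\eps+C\min\{1,\eps\tau^{-2}\}.
\]
By \eqref{eq:tau}, the integral of $\min\{1,\eps\tau^{-2}\}$ over $(u,\nu)$ is at most $\int_0^1C\sqrt{\eps/s}\,ds\le C\sqrt\eps$. Fubini's theorem completes the proof.
\end{proof}

The next lemma shows that many pairs of regret zero lie near a pair of small regret. Its proof adapts the argument for Jensen's lemma in viscosity theory \cite[Lemma A.3]{CIL}.

\begin{lemma}\label{lem:fat}
There is a constant $C_1$ with the following property. Let $0<\delta\le1\le M$, and let $(u,p)\in\Xi_i$ satisfy $\|p\|\le M$ and $\reg(u,p)\le\delta^3$. Then the set
\[
\mathcal S=\{(u',p')\in\Xi_i:\ \reg(u',p')=0,\ \|u'-u\|+\|p'-p\|\le C_1\delta\}
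\]
satisfies $\mm(\mathcal S)\ge\delta^{2D}/(CM^k)$.
\end{lemma}

\begin{proof}
Let $p'=p+\delta b_u+\pi$ with $\|\pi\|\le\delta^2$, and let $u'$ minimize $p'$ on $X_i$. Then
\[
0\ge p'(u')-p'(u)\ge-\delta^3+\delta\|u'-u\|^2-C\delta^2\|u'-u\| .
\]
Hence $\|u'-u\|\le C\delta$, and $(u',p')\in\mathcal S$ for a suitable $C_1$. The left side of \eqref{eq:KR1} is thus at least the volume of a ball of radius $\delta^2$ in $V_i$. On $\mathcal S$ we have $|\det H|\le CM^k$, which gives the bound.
\end{proof}

\subsection{The comparison for all players}
The points $u$ and $u'$ in Lemma~\ref{lem:fat} may lie on different faces. We must therefore compare determinants of different orders. This is where the noise $B$ is needed.

Consider square block matrices of order at most $n$ whose diagonal blocks have order at most $k$. Call such a matrix $E$ a \emph{$\delta$-shift} if its diagonal blocks are diagonal, it has at most $2k^2$ nonzero entries, and these lie in $\{\delta,2\delta,\ldots,k\delta\}$. There are at most $(kn^2+1)^{2k^2}$ such matrices of a given block shape. The following lemma is proved in the Appendix.

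\begin{lemma}\label{lem:det}
Let $0<\delta\le1\le M$. Let $P$ be a block matrix as above with symmetric diagonal blocks, and let $P'$ differ from $P$ in at most $k$ rows. If all entries of $P$ and $P'$ are bounded by $M$, then there is a $\delta$-shift $E$ with
\[
|\det P'|\le(2nM/\delta)^{c}\,|\det(P+E)| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:count}(ii)]
Let $\varphi(\omega)$ be the Gaussian density of $z$, evaluated at $z(\omega)$. For $s=0,1,2,3$, let $\varphi_s$ be $\varphi$ times the indicator of $\|z(\omega)\|\le(R+s)\sigma$. Where $\varphi_3>0$, all $\|p_i\|$ and all entries of $J$ are bounded by $M=CN^2$. Put $\delta=\sigma/(C_2N^3)$, with $C_2$ large. We use two kinds of moves $\omega\mapsto\omega'$ in $\Omega$.

\begin{itemize}
\item[(a)] For a $\delta$-shift $E$ of the shape of $J$, and with $U_l=U(x_l)$, define $T_E\omega$ by
\[
p_l\mapsto p_l+\tfrac12(v-x_l)^TU_lE_{ll}U_l^T(v-x_l),\qquad A_{lj}\mapsto A_{lj}+U_lE_{lj}U_j^T .
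\]
This fixes $x$ and all $\nu_l$, and translates $(q,A)$. So $T_E$ preserves the measure on each product of faces. It increases no regret, and $J(T_E\omega)=J(\omega)+E$.
\item[(b)] Replace one pair $(x_i,p_i)$ by a pair in $\Xi_i$ at distance at most $C_1\delta$, keeping the other pairs and $A$.
\end{itemize}

Suppose $\varphi_2(\omega)>0$. By \eqref{eq:z} and the derivative bounds for the $f_l$, either move changes each $B_{lj}$ by at most $C\delta$ and each $\pi_l$ by at most $CN\delta$. So $z$ changes by at most $CN^2\delta$, which is at most $\sigma/(R+3)$ for large $C_2$. Then $\|z\|^2$ grows by at most $2\sigma^2$. Consequently, for both moves,
\begin{equation}\label{eq:dens}
\varphi_s(\omega)\le3\,\varphi_{s+1}(\omega')\qquad(s=0,1,2).
\end{equation}

Let $0<\eps\le\delta^3$. For $0\le i\le N$, put
\[
\Omega_i=\{\omega:\ r_l=0\ (l\le i),\ r_l\le\eps\ (l>i)\},\qquad \mu_i=\int_{\Omega_i}|\det J|\,\varphi\,d\omega .
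\]
By \eqref{eq:KR}, $\mu_N=\mu$ and $\mu_0=\mu+\Ex|\G_\eps|$. Fix $i\ge1$ and let $\Omega'=\Omega_{i-1}\setminus\Omega_i$. By part (i),
\begin{equation}\label{eq:s0}
\mu_{i-1}-\mu_i\le1+\int_{\Omega'}|\det J|\,\varphi_0\,d\omega .
\end{equation}
Let $J_{-i}$ be $J$ without the rows and columns of player $i$. We bound the last integral in three steps. The first and third are carried out on each product of faces and then summed.

First, we remove player $i$ from the determinant. Expand $\det J$ along the columns of player $i$. There are at most $n^k$ terms. Each is, up to sign, a minor of order at most $k$ times the determinant of a matrix that differs from $J_{-i}$ in at most $k$ rows. Lemma~\ref{lem:det} gives, where $\varphi_0(\omega)>0$,
\[
|\det J(\omega)|\le\Lambda^c\sum_E|\det J_{-i}(T_E\omega)| .
\]
Here $E$ runs over the $\delta$-shifts that vanish in the rows and columns of player $i$. There are at most $\Lambda^c$ of them. Each $T_E$ fixes $(x_i,p_i)$, and so maps $\Omega'$ into itself. By \eqref{eq:dens},
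\begin{equation}\label{eq:s1}
\int_{\Omega'}|\det J|\,\varphi_0\,d\omega\le\Lambda^c\int_{\Omega'}|\det J_{-i}|\,\varphi_1\,d\omega .
\end{equation}

Second, we make the regret of player $i$ zero. Write $\omega=(\xi,y)$ with $\xi=(x_i,p_i)$. Then $\Omega'=\mathcal A\times Y$ and $\Omega_i=\mathcal B\times Y$ for one set $Y$, where
\[
\mathcal A=\{\xi\in\Xi_i:0<\reg\xi\le\eps\},\qquad \mathcal B=\{\xi\in\Xi_i:\reg\xi=0\}.
\]
Fix $y\in Y$. By Lemma~\ref{lem:thin}, and then by Lemma~\ref{lem:fat} and \eqref{eq:dens},
\[
\int_{\mathcal A}\varphi_1(\xi,y)\,d\mm\le\Lambda^c\sqrt\eps\,\sup_{\xi\in\mathcal A}\varphi_1(\xi,y)
\le\Lambda^{c}\sqrt\eps\int_{\mathcal B}\varphi_2(\xi,y)\,d\mm .
\]
The matrix $J_{-i}$ depends only on $y$. Therefore
\begin{equation}\label{eq:s2}
\int_{\Omega'}|\det J_{-i}|\,\varphi_1\,d\omega\le\Lambda^c\sqrt\eps\int_{\Omega_i}|\det J_{-i}|\,\varphi_2\,d\omega .
\end{equation}

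Third, we return player $i$ to the determinant. Let $\kappa\le k$ be the order of $J_{ii}$, and let $\Pi$ be the identity in block $(i,i)$ and zero elsewhere. The polynomial $t\mapsto\det(J+t\Pi)$ has degree at most $\kappa$, and its coefficient of $t^\kappa$ is $\det J_{-i}$. Taking finite differences,
\[
\kappa!\,\delta^\kappa\det J_{-i}=\sum_{h=0}^\kappa(-1)^{\kappa-h}\binom{\kappa}{h}\det(J+h\delta\Pi).
\]
Each $h\delta\Pi$ is a $\delta$-shift, and $T_{h\delta\Pi}$ maps $\Omega_i$ into itself. By \eqref{eq:dens},
\begin{equation}\label{eq:s3}
\int_{\Omega_i}|\det J_{-i}|\,\varphi_2\,d\omega\le\Lambda^c\mu_i .
\end{equation}

Combining \eqref{eq:s0}--\eqref{eq:s3}, we get $\mu_{i-1}\le(1+\beta)\mu_i+1$ with $\beta=\Lambda^c\sqrt\eps$. Choose $c_0$ so large that $\eps=\eta^2\Lambda^{-c_0}$ satisfies $\eps\le\delta^3$ and $N\beta\le\eta/2$. Then
\[
\mu_0\le e^{\eta/2}(\mu+N)\le(1+\eta)\mu+2N,
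\]
which is the assertion.
\end{proof}

\section{Applications and Examples}\label{sc:ex}

\subsection{Zero-sum network games}
Suppose
\begin{equation}\label{eq:net}
f_i(x)=h_i(x_i)+\sum_{j\ne i}f_{ij}(x_i,x_j),\qquad f_{ij}(x_i,x_j)=-f_{ji}(x_j,x_i).
\end{equation}
The polynomials $h_i$ and $f_{ij}$ may be nonconvex. Example~\ref{ex:intro} has this form.

\begin{corollary}\label{cor:zero}
There is a constant $C_3\ge1$ with the following property. Let \eqref{eq:net} satisfy Assumption~\ref{as}, and let $0<\sigma\le1$. In \eqref{eq:pert}, take independent centered Gaussian entries, with standard deviation $\sigma$ in $\pi$ and $\sigma_1=\sigma/(C_3N^3)$ in $B$. Then $\mu=\Ex|\G^*|\le4$ and $\Ex W\le(N/\sigma)^c$.
\end{corollary}

\begin{proof}
Let $\bar z=(\pi/\sigma,B/\sigma_1)$. As in Theorem~\ref{thm:count}(i), $\mu$ is finite, and the event $\|\bar z\|>R$ contributes at most $1$ to it. Put $s=2R\sigma_1$. Call an NE \emph{firm for player $i$} if $\reg(x_i,p_i-sb_{x_i})=0$.

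Suppose $\|\bar z\|\le R$, the NE $x$ is firm for all players, and $y$ is any NE. We use the standard monotonicity argument for uniqueness. By \eqref{eq:net},
\begin{align*}
s\|x-y\|^2&\le\sum_i\big(f_i^z(y_i,x_{-i})-f_i^z(x)+f_i^z(x_i,y_{-i})-f_i^z(y)\big)\\
&=-\sum_{i\ne j}(x_i-y_i)^TB_{ij}(x_j-y_j)\le R\sigma_1\|x-y\|^2 .
\end{align*}
So $y=x$, and such NEs contribute at most $1$ to $\mu$.

We count the remaining NEs by \eqref{eq:KR}, with $\varphi$ now the density of the present perturbation. Fix $i$ and a line in $\Omega$ along which $p_i$ varies as $p_i+tb_{x_i}$. The set of $t$ that give an NE is closed upward. Those that give an NE not firm for $i$ lie in an interval of length $s$. Let $t_0$ be such a value with $\|\bar z\|\le R$. On $[t_0,t_0+\sigma/N]$, the vector $\bar z$ moves by at most $C/N$, so $\varphi$ changes by a bounded factor. Also, $\det J$ is a polynomial in $t$ of degree at most $k$. By equivalence of norms on such polynomials,
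\[
(|\det J|\varphi)(t_0)\le\frac{CN}{\sigma}\int_{t_0}^{t_0+\sigma/N}|\det J|\,\varphi\,dt .
\]
The last integral is at most the integral over all $t$ that give an NE. Integrating over $t_0$ and over the lines bounds the contribution of player $i$ by $CsN\mu/\sigma$. Hence $\mu\le2+CN^3(\sigma_1/\sigma)\mu$, and $\mu\le4$ for large $C_3$.

Finally, write $\pi$ as a sum of independent Gaussian vectors with variances $\sigma_1^2$ and $\sigma^2-\sigma_1^2$. Condition on the second and rescale as in Corollary~\ref{cor:all}. Then \eqref{eq:main1} with $\eta=1$ gives $\Ex W\le(N/\sigma_1)^c+\mu$.
\end{proof}

\subsection{Games that need many loops}
Fix $k\ge1$ and $d=2$. In both constructions below, player~1 selects $(v,t)\in[-1,1]^k\times\{\pm1\}$, with the constraints $1-v_a^2\ge0$ and $t^2=1$. Every other player selects a sign, with the constraint $x_i^2=1$. These tuples are nonsingular in the sense of \cite{NT}, and a player who selects a sign always satisfies the KKT condition. A \emph{couple} consists of two players who select $y_j$ and $y_j'$ and who both minimize $-y_jy_j'$.

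\begin{prop}\label{prop:worst}
Let $N=2km+2$ with $m\ge1$. There is a nonempty open set of objectives for which no NE exists and every complete run has at least $2^{N/2-1}$ failed loops. Moreover, for these strategy sets, \eqref{eq:main2} requires $c\ge k/2$.
\end{prop}

\begin{proof}
Take $km$ couples, and a player 2 who selects a sign $w$. Define $s(y)\in[-\frac12,\frac12]^k$ by $s_a(y)=\sum_{j=1}^m2^{-j-1}y_{(a-1)m+j}$. The open balls $O_y$ with centers $s(y)$ and radius $2^{-m-1}$ are pairwise disjoint. Put $\eps=4^{-m}/16$ and
\[
f_1=\frac{\|v-s(y)\|^2+\eps tw}{4k},\qquad f_2=-tw .
\]
Perturb each objective by less than $\eps/(16k)$ on the cube, and let $F$ be $4k$ times the new objective of player 1. The best response of player 2 is $w=t$. When $w=t$, player 1 lowers $F$ by changing the sign of $t$. So there is no NE.

Fix the strategies of all players but the first. We have $|F-\|v-s(y)\|^2|<\frac54\eps$. Hence
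\begin{equation}\label{eq:ball}
F(v,t)\le F(s(y),1)\quad\Longrightarrow\quad v\in O_y .
\end{equation}
In particular, the points added to $\K_1$ in one loop have their $v$-parts in a single ball $O_y$.

For each $y$, let $x^y$ be a profile with $y'=y$ and $t=w=1$, in which $v$ minimizes $F(\cdot,1)$. It is a KKT point at which only player 1 has positive regret. By \eqref{eq:ball}, a cut that it violates comes from a point with $v\in O_y$. A complete run must cut off every $x^y$, so at least $2^{km}=2^{N/2-1}$ of its loops fail.

Now take the $\sigma$-perturbed game with $\sigma=4^{-m}N^{-2}$. If $\|z\|\le R\sigma$, the perturbation is at most $CN^{3/2}\sigma$ on the cube. This is below $\eps/(16k)$ for large $m$. By Theorem~\ref{thm:count}(i), $\mu\le1$ and
\[
\Ex W\ge2^{km-1}=\tfrac12(N^2\sigma)^{-k/2}.
\]
Since $N=O(\log(1/\sigma))$, this forces $c\ge k/2$.
\end{proof}

\begin{prop}\label{prop:lower}
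For every sufficiently large $N=2m+1$, there is a $\sigma$-perturbed game with $\sigma=N^{-3}$ and $\mu\ge2^{m-1}$, in which the least number of failed loops of a complete run has expectation at least $N^{-8}\mu^{k/(k+2)}$.
\end{prop}

\begin{proof}
Take $m$ couples and $f_1=\|v\|^2/k$. When $y'=y$, the perturbed objective of player 1 equals, up to a constant,
\[
v^TPv+t\,a^Tv+\ell(y)^Tv+t\,\gamma(y)
\]
on $X_1$, with $P$ symmetric. The $k+1$ coordinates of $(\ell,\gamma)$ are independent of $(P,a)$ and of each other. Each has the form $\zeta_0+\sum_j(\zeta_j+\zeta_j')y_j$, with independent Gaussian coefficients of variance $\sigma^2$. Its value at $y$ has variance $N\sigma^2$. The sum and the difference of its values at two distinct points are independent and have variance at least $\sigma^2$.

Let $\mathcal O$ be the event $\|z\|\le R\sigma$, and let $N$ be large. On $\mathcal O$, each member of a couple strictly prefers to match the partner, and
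\[
\tfrac1{2k}I\preceq P\preceq2I,\qquad\|a\|\le CN\sigma,\qquad\|\ell(y)\|\le CN^{3/2}\sigma .
\]
For fixed $t$, the unique minimizer is then the interior point $v_t(y)=-\frac12P^{-1}(\ell(y)+ta)$. Up to a term independent of $t$, the minimum value is $t\Gamma(y)$, where
\[
\Gamma(y)=\gamma(y)-\tfrac12a^TP^{-1}\ell(y).
\]
Thus $2^m\le|\G^*|\le2^{m+1}$ on $\mathcal O$. By Theorem~\ref{thm:count}(i), $2^{m-1}\le\mu\le2^{m+1}+1$.

Put $\eps=\sigma^2N^{-1}2^{-2m/(k+2)}$, and call $y$ \emph{tight} if $0<\Gamma(y)\le\eps$. On $\mathcal O$, a tight $y$ gives a KKT point with $y'=y$ and $x_1=(v_1(y),1)$, which is not an NE. It can be cut off only by a point $(v,-1)\in\K_1$ with $\|v-v_{-1}(y)\|\le C\sqrt\eps$. If one point does this for two tight vectors $y\ne\tilde y$, then
\begin{equation}\label{eq:close}
\|\ell(y)-\ell(\tilde y)\|\le C_4\sqrt\eps .
\end{equation}
Let $S_1$ count the tight vectors, and let $S_2$ count the ordered pairs of distinct tight vectors satisfying \eqref{eq:close}. By strict convexity in $v$, a loop adds at most one point with $t=-1$ to $\K_1$. So, on $\mathcal O$, every complete run has at least $S_1-S_2$ failed loops.

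The inequality $|a^TP^{-1}\ell(y)|\le\sigma$ holds on $\mathcal O$, and hence with probability at least $1/2$. This inequality is independent of $\gamma(y)$, whose density is at least $1$ on $[-2\sigma,2\sigma]$. Therefore $\Ex S_1\ge2^{m-1}\eps$. Conditioning on $(P,a,\ell)$ and using the variance bounds above, we also get
\[
\Ex S_2\le C4^m(\eps/\sigma)^2(\sqrt\eps/\sigma)^k=C2^m\eps N^{-1-k/2}\le2^{m-2}\eps .
\]
The complement of $\mathcal O$ contributes at most $2^m2^{-N}\le1$ to $\Ex S_1$. The expectation in the statement is thus at least
\[
2^{m-2}\eps-1=\tfrac14N^{-7}2^{mk/(k+2)}-1\ge N^{-8}\mu^{k/(k+2)} .\qedhere
\]
\end{proof}

\section{Conclusions and Discussions}\label{sc:conc}

After a small random perturbation, the number of loops of the Nie--Tang method is controlled by the expected number of equilibria, however many KKT points the game has. For individual problems of fixed size, the expected number of failed loops is polynomial in $N/\sigma$ and sublinear in $\mu$.

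Three questions remain. The best exponent of $\mu$ in \eqref{eq:main2} that is valid for all strategy sets of dimension $k$ lies between $k/(k+2)$ and $k/(k+1)$, and we do not know its value. Proposition~\ref{prop:lower} concerns listing all NEs, and we do not know whether the factor involving $\mu$ is needed for finding one. Finally, our bounds require compact strategy sets, while the finite termination theorem of \cite{NT} also allows unbounded ones. A quantitative version for that case is open.

\appendix
\section{Comparison of determinants}

\begin{proof}[Proof of Lemma~\ref{lem:det}]
Put $L=2nM/\delta$. We start from $P'$ and treat, one at a time, the at most $k$ block rows in which it differs from $P$.

Consider one such block row, of height $\kappa\le k$. Write it as $[H,G]$ in $P$ and $[H',G']$ in $P'$, where $H$ and $H'$ are the diagonal blocks. Let $\Delta(\cdot,\cdot)$ be the determinant of the current matrix as a function of this block row. The symmetric matrix $H$ has $\kappa$ real eigenvalues. So there is $t\in\{0,\delta,\ldots,\kappa\delta\}$ such that all eigenvalues of $H_t=H+tI$ have modulus at least $\delta/2$. Let $\theta$ be the maximum of $|\Delta(H_t,G+E_0)|$ over the matrices $E_0$ in which each row is zero or $\delta$ times a standard basis vector. We claim that
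\begin{equation}\label{eq:one}
|\Delta(H',G')|\le L^c\theta ,
\end{equation}
whatever the other block rows are.

Let $Y$ have the shape of $G$ and entries bounded by $L^c$. Each row of $Y-G$ is an affine combination of the rows allowed in $E_0$, with coefficients whose absolute values sum to at most $L^c$. Since $\Delta(H_t,\cdot)$ is affine in each of its $\kappa$ rows, it follows that $|\Delta(H_t,Y)|\le L^c\theta$.

For $s\in\{kM+1,\ldots,kM+1+\kappa\}$, the matrix $K=H'+sI$ has an inverse of operator norm at most $1$. Multiplying the block row on the left by a matrix multiplies $\Delta$ by the determinant of that matrix. Hence
\[
|\Delta(K,G')|=\frac{|\det K|}{|\det H_t|}\,\big|\Delta(H_t,H_tK^{-1}G')\big|\le L^c\theta .
\]
The function $s\mapsto\Delta(H'+sI,G')$ is a polynomial of degree at most $\kappa$. Lagrange interpolation from these $\kappa+1$ values to $s=0$ gives \eqref{eq:one}.

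Replace the block row by a maximizing $[H_t,G+E_0]$ and go on to the next one. Each step loses a factor of at most $L^c$, and the new block row differs from that of $P$ in at most $2k$ entries. After at most $k$ steps we reach a matrix $P+E$, where $E$ is a $\delta$-shift.
\end{proof}

\end{document}
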